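\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Her}{Her}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Ig}{\mathcal{I}_g}
\newcommand{\Ip}{\mathcal{I}_\phi}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Jn}{\mathbf{J}_{net}}

\begin{document}

\title{Exact Mixed Gain--Phase Decentralized Stability Criterion for a Class of Reciprocal Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gain bounds for grid-following converters and phase bounds for grid-forming converters are a convenient format for decentralized stability requirements. The partitioned criterion of Cifelli and Anta validates such bounds, but it is only sufficient, so a failed test does not show that the bounds are unsafe. This paper gives a criterion that is also necessary, for any number of converters and for meshed topologies, under structural assumptions on the network. Each converter has its own gain bound or phase sector, piecewise continuous in frequency and attainable with some margin. Suppose that the network is balanced and reciprocal in the frame of analysis, and that it satisfies a passivity and phase-alignment assumption. This covers networks with a uniform $R/X$ ratio and an explicit family of non-uniform ones. Then every set of compliant converters is stable if and only if a system of scalar inequalities is solvable, each involving only one bus and its neighbors in the reduced network. If all sectors have width $\pi$, reciprocity alone gives an exact matrix test without free parameters. Reciprocity also makes all multiplier scalings redundant, which proves a conjecture of Cifelli and Anta for reciprocal networks; the conjecture is shown to fail in general. For narrower sectors without alignment, the problem at a single frequency is coNP-hard.
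\end{abstract}

\section{Introduction}

Power systems increasingly rely on converters whose internal models are not available to the operator. Decentralized stability criteria respond to this by assigning a frequency-domain requirement to each converter, chosen from the network model so that any compliant units can be connected safely. When such requirements are written into a grid code, the operator needs to know that they guarantee stability. It is also important to know whether they could be relaxed, since every unnecessary restriction is passed on to the manufacturers.

Gain and phase bounds are among the simplest requirements of this kind. The mixed gain--phase theorem of \cite{zhao} was turned into a decentralized criterion in \cite{huang} and combined with frame transformations in \cite{frame}. Cifelli and Anta \cite{source} then allowed grid-following (GFL) units to satisfy a gain bound $\gamma$ while grid-forming (GFM) units satisfy a phase bound at the same frequency. Their Theorem~IV.1 links the two groups through a quadratic constraint on the network, with a common rotation $\theta$ and a scaling $\kappa$. Their design procedure assumes, on numerical evidence, that one value of $\kappa$ is best for all $(\gamma,\theta)$. Later work has enlarged the class of multipliers: bus-dependent full blocks and neighborhood conditions appear in \cite{hallinan}, and semidefinite searches for matrix multipliers in \cite{liu,gorbunov}.

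These are sufficient conditions for stability. If no multiplier is found, the cause may lie in the requirements or in the test. The difficulty is familiar from the structured singular value, whose scaled upper bound is exact for three full blocks but not in general for four \cite{packard}, and from its phase-sensitive versions \cite{tits,woolcock}. Exact results for many blocks use additional structure, such as positivity for gain bounds \cite{colombino} or cyclic and cactus interconnections \cite{yang}. The closest results to ours concern reciprocity. Youla showed that a reciprocal multiport which is stable under all uncoupled passive terminations is passive \cite{youla}, and the structured singular value of a complex symmetric matrix equals its norm \cite{yamamoto}. These results handle one disk or half-plane per port. They do not cover a phase sector narrower than $\pi$, which imposes two constraints on each converter.

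This paper obtains a converse for individual gain bounds and individual sectors of any width up to $\pi$. It applies to reciprocal networks that we call \emph{aligned}. These may be meshed, lossy and of any size, and the converters may couple the positive and negative sequences. The proof writes the certificate as a real symmetric matrix that depends on half-angles. Alignment fixes the signs of its off-diagonal entries, and at the best choice of angles its Perron vectors produce an undamped mode of a compliant system.

We make four contributions. First, for aligned networks and regular specifications, we prove that a converter-wise gain--phase condition is necessary and sufficient for the stability of all compliant systems. Thus no other method can validate larger gain or phase bounds. Second, under the same assumptions, we replace the network-wide matrix inequality by scalar inequalities at the buses and lines, without loss. As a by-product, each gain bound can be relaxed to an unbounded requirement. Third, by adapting the classical reciprocity argument, we prove that $\kappa=1$ is optimal on every reciprocal network, and we give a non-reciprocal network for which no optimal $\kappa$ exists. Finally, we show that narrow sectors on general passive reciprocal networks lead to a coNP-hard problem.

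\section{Converter-Wise Gain--Phase Stability Conditions}
\label{sec:spec}

For a square matrix $A$, we write $\overline{\sigma}(A)$ for its largest singular value, $W(A)=\{x^*Ax:\|x\|=1\}$ for its numerical range, and $\Her A=(A+A^*)/2$. The symbols $\re A$ and $\im A$ denote the \emph{entrywise} real and imaginary parts, and $\angle$ is the principal argument. A transfer matrix is called stable if it is real, rational and proper, with all poles in the open left half-plane.

We use the feedback model of \cite{source}. The converters are stable $2\times2$ transfer matrices $J_{C_1},\dots,J_{C_n}$, and the network is a stable $2n\times2n$ transfer matrix $\bH=\Jn^{-1}$. They are connected by
\begin{equation}
v=\bH u,\qquad u_i=-J_{C_i}v_i ,
\end{equation}
where $v_i,u_i\in\mathbb{C}^2$ are the voltage and the current at bus $i$, possibly after a frame transformation. With $\mathbf{J}_C=\diag(J_{C_i})$, the closed loop is stable if $(I+\bH\mathbf{J}_C)^{-1}$ exists and is stable.

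\subsection{Gain--Phase Specifications}

A \emph{specification} prescribes, at each $\omega\in[0,\infty]$, a partition of the buses into $\Ig$ and $\Ip$, either of which may be empty. It also prescribes a bound $\gamma_i>0$ for $i\in\Ig$, and angles with $0<\beta_i-\alpha_i\le\pi$ for $i\in\Ip$. Define
\begin{align*}
D_i&=\{c\in\mathbb{C}:|c|<\gamma_i\}, && i\in\Ig,\\
D_i&=\{\rho e^{j\varphi}:\rho>0,\ \alpha_i<\varphi<\beta_i\}, && i\in\Ip .
\end{align*}
The set $\mathcal{S}_i(\omega)$ consists of the $J\in\mathbb{C}^{2\times2}$ with $\overline{\sigma}(J)<\gamma_i$ if $i\in\Ig$, and with $W(J)\subset D_i$ if $i\in\Ip$. The latter means that $J$ is sectorial with phases in $(\alpha_i,\beta_i)$. A stable converter is \emph{compliant} if $J_{C_i}(j\omega)\in\mathcal{S}_i(\omega)$ for all $\omega$.

For converse statements we need the specification to be \emph{regular}, which means the following.
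\begin{itemize}
\item The range $[0,\infty]$ is a finite disjoint union of intervals of positive length, called bands. On each band the partition is fixed and the bounds are continuous.
\item The specification can be met with a margin: there are $\delta>0$ and stable $J_i^0$ such that $J_i^0(j\omega)+\Delta\in\mathcal{S}_i(\omega)$ for all $i$, all $\omega$ and all $\Delta$ with $\overline{\sigma}(\Delta)\le\delta$.
\end{itemize}

The specification is \emph{safe at $\omega$} if $I+\bH(j\omega)\diag(J_i)$ is nonsingular for all $J_i\in\mathcal{S}_i(\omega)$. Safety can be expressed in terms of signals.

\begin{prop}\label{prop:mode}
The specification is unsafe at $\omega$ if and only if there is a nonzero pair $(v,u)$ with $v=\bH(j\omega)u$ such that, at each bus, either $v_i=u_i=0$ or
\begin{equation}\label{eq:mode}
\begin{aligned}
\|u_i\|&<\gamma_i\|v_i\| &&\text{if } i\in\Ig,\\
-v_i^*u_i&\in D_i &&\text{if } i\in\Ip .
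\end{aligned}
\end{equation}
\end{prop}
\begin{proof}
A null vector $v$ of $I+\bH\diag(J_i)$ gives such a pair with $u_i=-J_iv_i$. Conversely, let \eqref{eq:mode} hold at bus $i$. For $i\in\Ig$, take $J_i=-u_iv_i^*/\|v_i\|^2$. For $i\in\Ip$, put $p=-v_i^*u_i$ and
\[
J_i=p\left(\frac{u_iu_i^*}{|p|^2}+I-\frac{v_iv_i^*}{\|v_i\|^2}\right).
\]
The matrix in parentheses is positive definite. In both cases $J_i\in\mathcal{S}_i$ and $J_iv_i=-u_i$. At the remaining buses any $J_i\in\mathcal{S}_i$ will do. Then $v\ne0$ is a null vector.
\end{proof}

\subsection{Specifications as Quadratic Constraints}

For $i\in\Ip$, let $\Theta_i=[-\frac{\pi}{2}-\alpha_i,\frac{\pi}{2}-\beta_i]$. The function $\re(e^{j\theta}c)$ is nonnegative on $D_i$ exactly when $\theta\in\Theta_i+2\pi\mathbb{Z}$, and it is then positive on $D_i$. Given $\theta_i\in\Theta_i$, set
\[
q_i(v_i,u_i)=\begin{cases}
\gamma_i^{-1}\|u_i\|^2-\gamma_i\|v_i\|^2, & i\in\Ig,\\
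2\re(e^{j\theta_i}v_i^*u_i), & i\in\Ip .
\end{cases}
\]
For scalings $\kappa_i>0$, the network constraint is
\begin{equation}\label{eq:QC}
\sum_{i=1}^n\kappa_i\,q_i(v_i,u_i)\ge0\quad\text{whenever } v=\bH(j\omega)u .
\end{equation}
This says that one Hermitian matrix of order $2n$ is positive semidefinite.

\begin{prop}[Sufficiency]\label{prop:suff}
If \eqref{eq:QC} holds at $\omega$ for some $\kappa_i>0$ and $\theta_i\in\Theta_i$, then the specification is safe at $\omega$. If such parameters exist at every $\omega\in[0,\infty]$, then the closed loop is stable for all compliant converters.
\end{prop}
\begin{proof}
Condition \eqref{eq:mode} implies $q_i<0$, so \eqref{eq:QC} excludes the pairs of Proposition~\ref{prop:mode}. For the second claim, note that $\tau\mathcal{S}_i\subset\mathcal{S}_i$ for $0<\tau\le1$. Hence the stable function $\det(I+\tau\bH\mathbf{J}_C)$ has no zero on the imaginary axis or at infinity, for any $\tau\in[0,1]$. By the argument principle, its number of right half-plane zeros does not depend on $\tau$. This number is zero at $\tau=0$.
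\end{proof}

The partitioned condition of \cite[Thm.~IV.1]{source} is the case in which $\gamma_i=\gamma$ and $\kappa_i=1$ on $\Ig$, while $\Theta_i=\{\theta\}$ and $\kappa_i=\kappa$ on $\Ip$. The two uniform conditions of that theorem correspond to $\Ip=\emptyset$ and $\Ig=\emptyset$. Proposition~\ref{prop:suff} is not new in substance; see \cite[Remark~1]{source} and \cite[Lemma~7]{hallinan}. Our subject is its converse.

\section{Reciprocal and Aligned Power Grid Interconnections}
\label{sec:net}

We call the network \emph{reciprocal at $\omega$} if $U^*\bH(j\omega)U$ is complex symmetric for some $U=\diag(U_i)$ with unitary $2\times2$ blocks. It is \emph{in sequence form} if, in addition, $\bH(j\omega)$ is invertible and the two coordinates of $U_i^*v_i=(v_i^+,v_i^-)$ and $U_i^*u_i=(u_i^+,u_i^-)$ decouple:
\begin{equation}\label{eq:seq}
u^\sigma=y^\sigma v^\sigma,\qquad y^\sigma=(y^\sigma)^T\in\mathbb{C}^{n\times n},\qquad \sigma\in\{+,-\}.
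\end{equation}
A \emph{line} of sequence $\sigma$ is a pair $i\ne k$ with $y^\sigma_{ik}\neq0$.

Consider a balanced grid of resistors, inductors, capacitors and transformers without phase shift, with Kron-reduced per-phase admittance $y(s)$. Its $dq$ admittance, wherever it is finite and invertible, is in sequence form with
\[
U_i=\frac{1}{\sqrt2}\begin{bmatrix}1&1\\-j&j\end{bmatrix},\qquad y^\pm=y\big(j(\omega\pm\omega_0)\big),
\]
where $\omega_0$ is the nominal frequency. A common weighting that commutes with rotations, such as the line impedance used in \cite{huang}, only multiplies $y^+$ and $y^-$ by scalars. No such symmetry is required of the converters.

\begin{defn}[Alignment]\label{def:aligned}
A network in sequence form is \emph{aligned} with the specification at $\omega$ if the following hold, possibly after $y^+$, $y^-$ and all the $D_i$ are multiplied by one common factor $e^{j\theta_0}$.
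\begin{enumerate}
\item For each $\sigma$, $\re y^\sigma\succ0$ and the lines connect all buses.
\item For each line $(i,k)$ of each sequence $\sigma$, there are $c\in D_i\cup\{0\}$ and $c'\in D_k\cup\{0\}$, with nonnegative real parts, such that
\begin{equation}\label{eq:align}
\angle(-y^\sigma_{ik})=\tfrac12\angle(y^\sigma_{ii}+c)+\tfrac12\angle(y^\sigma_{kk}+c').
\end{equation}
\end{enumerate}
\end{defn}

The first item is strict passivity and connectedness. The second asks that admissible passive shunts can bring the mean phase of the two self-admittances to the phase of the line. The shunts may differ from line to line. The following cases are easy to check.

\begin{prop}\label{prop:classes}
A network in sequence form, with both sequences connected, is aligned in each of the following cases.
\begin{enumerate}
\item[(a)] $y^\pm=f_\pm B$, where $B\succ0$ is real with nonpositive off-diagonal entries, and $\re(e^{j\theta_0}f_\pm)>0$ for some $\theta_0$. The specification is arbitrary.
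\item[(b)] $\re y^\pm\succ0$, every line has $\re(-y^\sigma_{ik})>0$, and at each end $i$ of each line, either $i\in\Ip$ and $-y^\sigma_{ik}\in D_i$, or $i\in\Ig$ and
\begin{equation}\label{eq:mismatch}
\gamma_i>\re(y^\sigma_{ii})\,\big|\tan\angle(-y^\sigma_{ik})-\tan\angle y^\sigma_{ii}\big| .
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
In (a), take $c=c'=0$. In (b), take $c=-ty^\sigma_{ik}-y^\sigma_{ii}$ with $t$ large if $i\in\Ip$. If $i\in\Ig$, take $c=j\re(y^\sigma_{ii})(\tan\angle(-y^\sigma_{ik})-\tan\angle y^\sigma_{ii})$. Either way $y^\sigma_{ii}+c$ has the phase of $-y^\sigma_{ik}$. Choose $c'$ likewise.
\end{proof}

Case (a) includes every connected, grounded network of $RL$ branches with a common ratio $R/L=\rho>0$. There $B$ is the Kron-reduced grounded Laplacian and $f_\pm=1/(\rho+j(\omega\pm\omega_0))$, or $f_\pm=1$ after weighting by the line impedance. Case (b) allows non-uniform $R/X$ ratios, loads and shunt capacitors. For instance, a bus in $\Ig$ with $y^\sigma_{ii}$ real and $\gamma_i\ge0.18\,y^\sigma_{ii}$ tolerates line phases up to $\pm10^\circ$.

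\section{Exact Mixed Gain--Phase Stability Conditions}
\label{sec:main}

We first formulate the local condition, for a network in sequence form. Put $\gamma_i=0$ for $i\in\Ip$, and $\Gamma=\diag(\gamma_i)$. To each bus and sequence we attach a phasor
\[
w_i^\sigma=x_i^\sigma e^{j\theta_i^\sigma/2},\qquad x_i^\sigma>0,\quad\theta_i^\sigma\in\mathbb{R}.
\]
The \emph{phasor condition} holds at $\omega$ if these can be chosen so that, for both $\sigma$,
\begin{subequations}\label{eq:local}
\begin{align}
\re(w_i^\sigma y^\sigma_{ik}w_k^\sigma)&\le0 && \forall i\ne k,\label{eq:local_a}\\
\textstyle\sum_{k=1}^n\re(w_i^\sigma y^\sigma_{ik}w_k^\sigma)&\ge\gamma_i|w_i^\sigma|^2 && \forall i,\label{eq:local_b}\\
\theta_i^+=\theta_i^-&\in\Theta_i+2\pi\mathbb{Z} && \forall i\in\Ip .\label{eq:local_c}
\end{align}
\end{subequations}
The products in \eqref{eq:local} contain no complex conjugate. Each bus can verify its inequalities from its own bound, its own rows of $y^\pm$, and the phasors at itself and its neighbors in the reduced network.

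\begin{thm}[Exact Mixed Gain--Phase Theorem]\label{thm:main}
Let $\bH$ be stable, let the specification be regular, and let $n$ be arbitrary. Suppose that at each $\omega\in(0,\infty)$, either
\begin{itemize}
\item the network is aligned with the specification, or
\item the network is reciprocal and all sectors have width $\pi$.
\end{itemize}
Then the following are equivalent.
\begin{enumerate}
\item The closed loop is stable for all compliant converters.
\item At each $\omega\in[0,\infty]$, \eqref{eq:QC} holds for some $\kappa_i>0$ and $\theta_i\in\Theta_i$.
\item At each $\omega\in[0,\infty]$, \eqref{eq:QC} holds with all $\kappa_i=1$ for some $\theta_i\in\Theta_i$.
\end{enumerate}
If the network is aligned at every $\omega\in(0,\infty)$, they are also equivalent to the following.
\begin{enumerate}
\item[4)] The phasor condition \eqref{eq:local} holds at each $\omega\in(0,\infty)$.
\end{enumerate}
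\end{thm}
\begin{proof}
We use Propositions~\ref{prop:local}--\ref{prop:interp} below. Clearly 3) implies 2), and 2) implies 1) by Proposition~\ref{prop:suff}.

Let $\mu(\omega)$ be the maximum, over $\theta_i\in\Theta_i(\omega)$, of the smallest eigenvalue of the form \eqref{eq:QC} in $u$ with all $\kappa_i=1$. Statement 3) says that $\mu\ge0$. The function $\mu$ is continuous on each band. It therefore suffices to prove $\mu\ge0$ at the frequencies in $(0,\infty)$ that are interior to a band.

Assume 1), and let $\omega_*$ be such a frequency. If the specification were unsafe at $\omega_*$, Proposition~\ref{prop:interp} would give compliant converters with $\det(I+\bH\mathbf{J}_C)(j\omega_*)=0$, contrary to 1). So it is safe. Then $\mu(\omega_*)\ge0$, by Propositions~\ref{prop:aligned} and~\ref{prop:local} in the aligned case and by Proposition~\ref{prop:recip} in the other case. This proves 3).

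Finally, suppose that alignment holds on $(0,\infty)$. Then 3) implies 4) by Propositions~\ref{prop:suff} and~\ref{prop:aligned}. Conversely, 4) gives $\mu\ge0$ on $(0,\infty)$ by Proposition~\ref{prop:local}, and hence 3).
\end{proof}

Under these hypotheses a failed test has a definite meaning. There are then stable, finite-order converters that respect their bounds at all frequencies and give the grid an undamped oscillation.

\begin{rem}
Necessity refers to the whole compliant class. A particular set of converters may be stable although the test fails. Also, the network assumptions must hold in the frame in which the bounds are stated. The operating-point-dependent transformation of \cite{frame}, which is used in \cite{source}, need not preserve reciprocity. Where reciprocity is lost, we claim only Proposition~\ref{prop:suff}.
\end{rem}

\subsection{Characterization of Safe Specifications}

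We now work at a fixed frequency. For given angles, define
\begin{equation}\label{eq:M}
E^\sigma=\diag(e^{j\theta^\sigma_i/2}),\qquad M^\sigma=\re(E^\sigma y^\sigma E^\sigma)-\Gamma .
\end{equation}
The matrix $E^\sigma y^\sigma E^\sigma$ is symmetric, so its Hermitian part equals its real part. Consequently
\begin{equation}\label{eq:half}
\Her\big((E^\sigma)^2y^\sigma\big)-\Gamma=E^\sigma M^\sigma(E^\sigma)^* .
\end{equation}
Conditions \eqref{eq:local_a}--\eqref{eq:local_b} say that $M^\sigma$ has nonpositive off-diagonal entries and that $M^\sigma x^\sigma\ge0$ entrywise.

\begin{prop}[Local certificate]\label{prop:local}
For a network in sequence form, \eqref{eq:local} implies $M^\pm\succeq0$, and it implies \eqref{eq:QC} with all $\kappa_i=1$.
\end{prop}
\begin{proof}
Omit $\sigma$. For real $\xi$ we have the standard identity
\[
\xi^TM\xi=\sum_i\frac{(Mx)_i}{x_i}\xi_i^2-\sum_{i<k}M_{ik}x_ix_k\Big(\frac{\xi_i}{x_i}-\frac{\xi_k}{x_k}\Big)^2,
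\]
so $M\succeq0$. Let $Z_i=U_i\diag(e^{j\theta_i^+},e^{j\theta_i^-})U_i^*$. Adding the quadratic forms \eqref{eq:half} of the two sequences gives
\begin{equation}\label{eq:onesided}
\sum_i\big(\re(v_i^*Z_iu_i)-\gamma_i\|v_i\|^2\big)\ge0\quad\text{if } v=\bH u .
\end{equation}
For $i\in\Ip$, the summand equals $q_i/2$. For $i\in\Ig$, it is at most $q_i/2$, since $2\|v_i\|\|u_i\|\le\gamma_i\|v_i\|^2+\gamma_i^{-1}\|u_i\|^2$.
\end{proof}

The next result is the main step.

\begin{prop}[Necessity under alignment]\label{prop:aligned}
If the network is aligned and the specification is safe at $\omega$, then the phasor condition holds at $\omega$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:aligned}.
\end{proof}

\begin{prop}[Necessity for sectors of width $\pi$]\label{prop:recip}
Let the network be reciprocal at $\omega$, and let all sectors have width $\pi$, so that each $\Theta_i$ is a single point. If the specification is safe at $\omega$, then \eqref{eq:QC} holds with all $\kappa_i=1$.
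\end{prop}
\begin{proof}
See Appendix~\ref{app:recip}. This is the principle of \cite{youla,yamamoto}, adapted to mixed ports.
\end{proof}

\begin{prop}[Realization]\label{prop:interp}
Let the specification be regular, and let $\omega_*\in(0,\infty)$ be interior to a band. Every $J\in\mathcal{S}_i(\omega_*)$ is the value at $j\omega_*$ of a compliant converter.
\end{prop}
\begin{proof}
See Appendix~\ref{app:interp}.
\end{proof}

\subsection{Relaxation of the Gain Bounds and Limits of Exactness}

On an aligned network, a safe gain bound always certifies more converters than it admits.

\begin{cor}\label{cor:relax}
Suppose that the hypotheses and statement 1) of Theorem~\ref{thm:main} hold. At each frequency where the network is aligned, \eqref{eq:local} has a solution, and the requirement on every $i\in\Ig$ can be weakened to
\begin{equation}\label{eq:relaxed}
\Her\big(Z_iJ_{C_i}(j\omega)\big)\succ-\gamma_iI
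\end{equation}
without losing closed-loop stability.
\end{cor}
\begin{proof}
A solution exists by statement 3) and Propositions~\ref{prop:suff} and~\ref{prop:aligned}. Let $u_i=-\tau J_{C_i}v_i$ with $0<\tau\le1$. Under the weakened requirements, the $i$th summand of \eqref{eq:onesided} is negative unless $v_i=0$. Hence $I+\tau\bH\mathbf{J}_C$ remains nonsingular, and the proof of Proposition~\ref{prop:suff} applies.
\end{proof}

Since $Z_i$ is unitary, the set \eqref{eq:relaxed} contains the ball $\overline{\sigma}(J)<\gamma_i$. It also contains matrices of arbitrarily large gain.

For narrow sectors, reciprocity and passivity alone do not yield an exact polynomial-time test unless $\mathrm{P}=\mathrm{NP}$.

\begin{prop}[Hardness without alignment]\label{prop:hard}
Deciding safety at one frequency from the matrices $y^\pm$ and the bounds is coNP-hard. This remains true for networks in sequence form with $\re y^\pm\succ0$, with one bus in $\Ig$ and all sectors equal to $(\pi/4,\pi/2)$.
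\end{prop}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{Selection of $\kappa$, $\theta$ and the Phasors}
\label{sec:select}

We begin with the scalings. Following \cite{source}, let $\mathcal{L}_\kappa(\omega)$ be the set of pairs $(\gamma,\theta)$ for which \eqref{eq:QC} holds with $(\gamma_i,\kappa_i)=(\gamma,1)$ on $\Ig$ and $(\theta_i,\kappa_i)=(\theta,\kappa)$ on $\Ip$. It is conjectured in \cite[Sec.~V]{source} that one of these sets contains all the others.

\begin{prop}[Optimal scaling]\label{prop:kappa}
Let the network be reciprocal at $\omega$. If \eqref{eq:QC} holds for some $\kappa_i>0$, then it holds with all $\kappa_i=1$ and the same $\gamma_i$ and $\theta_i$. In particular, $\mathcal{L}_\kappa(\omega)\subseteq\mathcal{L}_1(\omega)$ for all $\kappa>0$.
\end{prop}
\begin{proof}
Enlarge each sector to $(-\frac\pi2-\theta_i,\frac\pi2-\theta_i)$. The enlarged specification is safe by Proposition~\ref{prop:suff}. Now apply Proposition~\ref{prop:recip}.
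\end{proof}

Section~\ref{sec:counter} shows that the conjecture is false without reciprocity.

Next we consider the angles and phasors. Although \eqref{eq:local} is nonlinear, a solution can be obtained from a convex problem. Let $\mathcal{Z}_i=\{\rho e^{j\theta}:\rho>0,\ \theta\in\Theta_i\}$, which is convex because $\Theta_i$ is shorter than $\pi$. We seek $z_i^\sigma\in\mathbb{C}$ and $\rho_i^\sigma\ge1$ such that
\begin{equation}\label{eq:sdp}
\begin{aligned}
&\Her\big(\diag(z^\sigma)y^\sigma\big)\succeq\diag(\gamma_i\rho_i^\sigma) && \forall\sigma,\\
&|z_i^\sigma|\le\rho_i^\sigma && \forall\sigma,\ \forall i\in\Ig,\\
&z_i^+=z_i^-\in\mathcal{Z}_i && \forall i\in\Ip .
\end{aligned}
\end{equation}

\begin{algorithm}
\caption{Exact test at a fixed $\omega$ for an aligned network}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $y^\pm$ and the specification, rotated so that $\theta_0=0$
\STATE Solve \eqref{eq:sdp}; if it is infeasible, return ``unsafe''
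\STATE Set $\theta_i^\sigma\leftarrow\angle z_i^\sigma$ and form $M^\sigma$ by \eqref{eq:M}
\STATE On each irreducible block of $M^\sigma$, let $x^\sigma$ be a positive eigenvector for the smallest eigenvalue
\RETURN the phasors $w^\sigma=E^\sigma x^\sigma$
\end{algorithmic}
\end{algorithm}

\begin{prop}
For an aligned network, \eqref{eq:sdp} is feasible if and only if the specification is safe at $\omega$. In that case Algorithm~\ref{alg} returns a solution of \eqref{eq:local}.
\end{prop}
\begin{proof}
If the specification is safe, Propositions~\ref{prop:aligned} and~\ref{prop:local} and identity \eqref{eq:half} show that $z_i^\sigma=e^{j\theta_i^\sigma}$, $\rho_i^\sigma=1$ is feasible.

Conversely, take a feasible point and omit $\sigma$. Each $z_i$ is nonzero; for $i\in\Ig$ this follows from the diagonal of the matrix inequality. With $P=\diag(|z_i|)$ we obtain $\Her(PEyE)\succeq P\Gamma$. Taking real parts gives $PM+MP\succeq0$. Evaluating this on the eigenvectors of $M$ gives $M\succeq0$. The off-diagonal entries of $M$ are nonpositive by Step~1 of Appendix~\ref{app:aligned}, because the matrices considered there differ from $M$ by a nonnegative diagonal. The Perron--Frobenius theorem now provides $x>0$ with $Mx\ge0$. Thus \eqref{eq:local} holds, and the specification is safe by Propositions~\ref{prop:local} and~\ref{prop:suff}.
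\end{proof}

\section{Study Cases}

Both cases concern a fixed frequency and can be checked by hand.

\subsection{Meshed Three-Converter System}

Three buses form a triangle, each is connected to an infinite bus, and all six branches are identical. After weighting by the line impedance,
\[
y^+=y^-=B=\begin{bmatrix}3&-1&-1\\-1&3&-1\\-1&-1&3\end{bmatrix}.
\]
Fix $0<\vartheta<\pi/3$. Buses 1 and 2 host GFM units with sectors $(0,\frac\pi2+\vartheta)$ and $(-\frac\pi2-\vartheta,0)$. Bus 3 hosts a GFL unit with gain bound $\gamma_3$.

The intervals $\Theta_1=[-\frac\pi2,-\vartheta]$ and $\Theta_2=[\vartheta,\frac\pi2]$ are disjoint. Hence the criterion of \cite{source} cannot validate this specification for any $\gamma_3>0$. Nor can any convex requirement shared by buses 1 and 2. Such a requirement would admit $J_1=J_2=-4I$, and $4$ is an eigenvalue of $B$ with eigenvector $(1,-1,0)$.

In fact, the specification is safe if and only if
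\begin{equation}
\gamma_3\le\overline{\gamma}(\vartheta):=\frac{8\cos\vartheta-4}{3\cos\vartheta-1}.
\end{equation}
For sufficiency, use in both sequences
\[
w=(xe^{-j\vartheta/2},\,xe^{j\vartheta/2},\,1),\qquad x=\frac{\cos(\vartheta/2)}{3\cos\vartheta-1}.
\]
The line terms in \eqref{eq:local_a} are $-x^2$ and $-x\cos(\vartheta/2)$. The three sums in \eqref{eq:local_b} are $0$, $0$ and $\overline{\gamma}(\vartheta)$.

For necessity, put $c_i=-(Bw)_i/w_i$, so that $B+\diag(c_i)$ is singular. Then $c_1=\overline{c_2}=-3+e^{j\vartheta}+e^{j\vartheta/2}/x$ has phase $\frac\pi2+\vartheta$, and $c_3=-\overline{\gamma}(\vartheta)$. If $\gamma_3>\overline{\gamma}(\vartheta)$, the same construction with a slightly smaller $\vartheta$ gives admissible matrices $c_iI$. At the limit, the certifying phasors are thus the shape of the undamped mode.

\subsection{Non-Reciprocal Two-Converter System}
\label{sec:counter}

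Let $\Ig=\{1\}$, $\Ip=\{2\}$ and
\[
\Jn=\begin{bmatrix}\diag(1,2)&\diag(0,1)\\ \diag(1,0)&I_2\end{bmatrix}.
\]
This network is strictly passive. After the substitution $u=\Jn v$, the form \eqref{eq:QC} splits into two forms of order two, one for each coordinate. For $0<\gamma<1$ and $\cos\theta>0$ their diagonals are positive. Their determinants then show that $(\gamma,\theta)\in\mathcal{L}_\kappa$ if and only if
\[
\frac{\gamma}{2(4-\gamma^2)\cos\theta}\le\kappa\le\frac{2(1-\gamma^2)\cos\theta}{\gamma}.
\]
For $0<\gamma\le1/2$, choose $\theta$ with $2\cos\theta=\gamma/\sqrt{(1-\gamma^2)(4-\gamma^2)}$. This pair belongs to $\mathcal{L}_\kappa$ for exactly one value, namely $\kappa=\sqrt{(1-\gamma^2)/(4-\gamma^2)}$. The value changes with $\gamma$, so no $\mathcal{L}_\kappa$ contains all the others.

\section{Conclusion}

For regular specifications on aligned networks, the converter-wise gain--phase condition characterizes exactly when all compliant converters give a stable grid. It can be verified through scalar inequalities between neighboring buses of the reduced network, and a solution can be found by convex optimization. For sectors of width $\pi$, reciprocity alone makes the matrix condition exact. On every reciprocal network the multiplier scalings can be set to one.

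Within these classes, richer multipliers cannot improve the admissible gain and phase bounds. Further progress must come from a different form of requirement, as in Corollary~\ref{cor:relax}, or from a different frame. Whether a comparable converse holds in operating-point-dependent frames that break reciprocity is left open.

\appendices
\section{Proofs of the Propositions}

\subsection{Proof of Proposition \ref{prop:aligned}}
\label{app:aligned}

We use two classical facts.
\begin{itemize}
\item \emph{Perron--Frobenius} \cite{horn}: the smallest eigenvalue of an irreducible real symmetric matrix with nonpositive off-diagonal entries is simple and has a positive eigenvector.
\item \emph{Danskin} \cite{danskin}: let $F(\theta,a)$ and $\nabla_\theta F$ be continuous, with $a$ in a compact set. Then the derivative of $\min_aF$ in a direction $d$ is the minimum of $d^T\nabla_\theta F$ over the minimizers $a$.
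\end{itemize}

Multiplying $y^\pm$ and the $D_i$ by $e^{j\theta_0}$ preserves safety. It also preserves \eqref{eq:local}, with all angles shifted by $-\theta_0$. We may therefore take $\theta_0=0$. Fix the scalars $c,c'$ of \eqref{eq:align} for all lines, and call them the \emph{shunts} of their buses. We assume that \eqref{eq:local} has no solution and construct a pair as in Proposition~\ref{prop:mode}.

Let $\mathcal{V}$ be the linear space of angle vectors $\theta=(\theta^+,\theta^-)$ with $\theta_i^+=\theta_i^-$ on $\Ip$. Let $\mathcal{T}$ be its subset with all entries in $[-\pi,\pi]$. For nonempty compact convex sets $K_1,\dots,K_n\subset\mathbb{C}$, define
\begin{align*}
h(K_i,\varphi)&=\min_{c\in K_i}\re(e^{j\varphi}c),\\
N^\sigma(\theta,K)&=\re(E^\sigma y^\sigma E^\sigma)+\diag\big(h(K_i,\theta_i^\sigma)\big),\\
\lambda(\theta,K)&=\min_\sigma\lambda_{\min}\big(N^\sigma(\theta,K)\big).
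\end{align*}
The off-diagonal entries of $N^\sigma$ do not depend on $K$. Adding $2\pi$ to an angle changes the sign of one row and the corresponding column. Hence a maximizer of $\lambda$ over $\mathcal{T}$ is also a maximizer over $\mathcal{V}$.

\emph{Step 1: signs.} Suppose that each $K_i$ contains the shunts of bus $i$, that $\theta\in\mathcal{T}$, and that $\lambda(\theta,K)\ge0$. We claim that $N^\sigma_{ik}\le0$ on every line. We also claim that if equality holds on one line of sequence $\sigma$, then at every bus $i$ some shunt minimizes $\re(e^{j\theta_i^\sigma}\cdot)$ over $K_i$.

Omit $\sigma$, and take a line $(i,k)$ with shunts $c,c'$. The angles $\chi=\angle(y_{ii}+c)$ and $\chi'=\angle(y_{kk}+c')$ lie in $(-\frac\pi2,\frac\pi2)$. Moreover
\begin{equation}\label{eq:diag}
0\le N_{ii}\le|y_{ii}+c|\cos(\theta_i+\chi).
\end{equation}
Since $|\theta_i+\chi|<\frac{3\pi}2$, this forces $|\theta_i+\chi|\le\frac\pi2$. Likewise $|\theta_k+\chi'|\le\frac\pi2$. By \eqref{eq:align},
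\[
N_{ik}=-|y_{ik}|\cos\frac{(\theta_i+\chi)+(\theta_k+\chi')}{2}\le0 .
\]
Equality requires $\theta_i+\chi=\theta_k+\chi'=\pm\frac\pi2$. In that case both inequalities in \eqref{eq:diag} are equalities, so $c$ is a minimizer and $N_{ii}=0$. The same holds at $k$. As $N\succeq0$, rows $i$ and $k$ vanish, and equality holds on all lines at $i$ and $k$. Connectedness extends the conclusion to all buses.

\emph{Step 2: truncation.} For large integers $r$, let $K_i^{(r)}$ be the disk $|c|\le\gamma_i-1/r$ if $i\in\Ig$. If $i\in\Ip$, let
\[
K_i^{(r)}=\{\rho e^{j\varphi}:0\le\rho\le r,\ \alpha_i+\tfrac1r\le\varphi\le\beta_i-\tfrac1r\}.
\]
These compact convex sets contain $0$ and increase to $D_i\cup\{0\}$. For large $r$, every nonzero shunt is an interior point. We claim that, for some such $r$,
\begin{equation}\label{eq:neg}
\max_{\theta\in\mathcal{T}}\lambda(\theta,K^{(r)})<0 .
\end{equation}

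Otherwise the nested compact sets $\{\theta\in\mathcal{T}:\lambda(\theta,K^{(r)})\ge0\}$ have a common point $\theta$. For $i\in\Ip$, we then have $h(K_i^{(r)},\theta_i^\sigma)\ge-|y_{ii}^\sigma|$ for all $r$. Since $D_i$ is a cone, this gives \eqref{eq:local_c} and $h=0$. For $i\in\Ig$, $h$ tends to $-\gamma_i$. Thus $N^\sigma$ tends to the matrix $M^\sigma$ of \eqref{eq:M}, which is positive semidefinite and, by Step~1, has nonpositive off-diagonal entries. Applying Perron--Frobenius to its irreducible blocks gives $x^\sigma>0$ with $M^\sigma x^\sigma\ge0$. This solves \eqref{eq:local}, a contradiction. From now on, fix $r$ with \eqref{eq:neg}.

\emph{Step 3: strict signs along a path.} For $t>0$, put
\[
L_i^t=K_i^{(r)}\cap\{c:\re c\ge-t\}.
\]
For $t\le t'$ we have $(t/t')L_i^{t'}\subset L_i^t\subset L_i^{t'}$. Hence $\lambda(\theta,L^t)$ is continuous in $(t,\theta)$. Since $\re y^\pm\succ0$, we can choose $t_0>0$ with $\lambda(0,L^{t_0})>0$. Choose $t_1>t_0$ with $L^{t_1}=K^{(r)}$.

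Let $\mathcal{B}$ be the compact set of $(t,\theta)\in[t_0,t_1]\times\mathcal{T}$ for which $N^\sigma_{ik}\ge0$ on some line. We claim that $\lambda(\theta,L^t)<0$ on $\mathcal{B}$.

Suppose not. By Step~1, at every bus some shunt minimizes a nonzero linear functional over $L_i^t$, and so it is not an interior point. Nonzero shunts are interior points of $L_i^t$, and so is $0$ when $i\in\Ig$. It follows that all buses belong to $\Ip$, so that $\theta^+=\theta^-$, and that $h(L_i^t,\theta_i^\pm)=0$ for all $i$. Since $L_i^t$ contains a positive multiple of $K_i^{(r)}$, also $h(K_i^{(r)},\theta_i^\pm)=0$. Then $\lambda(\theta,K^{(r)})=\lambda(\theta,L^t)\ge0$, contrary to \eqref{eq:neg}.

\emph{Step 4: a critical point.} Choose $d_i\in D_i$ of modulus one for $i\in\Ip$, and put $d_i=0$ for $i\in\Ig$. For $\epsilon>0$, the set $L_i^t+\epsilon d_i$ lies in $D_i$. This translation changes $\lambda$ by at most $\epsilon$. For small $\epsilon$, therefore, the maximum of $\lambda$ over $\mathcal{T}$ is still positive at $t_0$ and negative at $t_1$, and $\lambda$ is still negative on $\mathcal{B}$.

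By continuity, the maximum is zero at some $t\in(t_0,t_1)$. Put $K_i=L_i^t+\epsilon d_i\subset D_i$, and let $\theta\in\mathcal{T}$ be a maximizer. Then $(t,\theta)\notin\mathcal{B}$. So both matrices $N^\sigma=N^\sigma(\theta,K)$ are positive semidefinite and irreducible, with nonpositive off-diagonal entries, and at least one of them is singular. If $N^\sigma$ is singular, its kernel is spanned by a positive unit vector $\xi^\sigma$.

\emph{Step 5: stationarity.} For a real unit vector $x=(x^+,x^-)$ and scalars $c_i^\sigma\in K_i$, put $w^\sigma=E^\sigma x^\sigma$ and
\[
F(\theta;x,c)=\sum_\sigma\re\big[(w^\sigma)^T\big(y^\sigma+\diag(c^\sigma)\big)w^\sigma\big].
\]
Then $\lambda(\cdot,K)=\min_{x,c}F$ on $\mathcal{V}$. At our maximizer $\theta$, the minimizers $(x,c)$ are described by two conditions:
\begin{itemize}
\item $x^\sigma=s_\sigma\xi^\sigma$ if $N^\sigma$ is singular and $x^\sigma=0$ otherwise, where $\sum s_\sigma^2=1$;
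\item if $x^\sigma\ne0$, each $c_i^\sigma$ lies in the compact convex set of minimizers of $\re(e^{j\theta_i^\sigma}\cdot)$ over $K_i$.
\end{itemize}
At such a point, the gradient of $F$ on $\mathcal{V}$ is $\sum s_\sigma^2g^\sigma(c^\sigma)$, where each $g^\sigma$ is real-affine. The set of these gradients is thus the convex hull of one or two compact convex sets. If it did not contain $0$, a separating direction would increase $\lambda$ by Danskin's theorem. So there is one minimizer $(x,c)$ at which the gradient vanishes. We fix it.

\emph{Step 6: the mode.} Define
\[
p_i^\sigma=w_i^\sigma\big[(y^\sigma w^\sigma)_i+c_i^\sigma w_i^\sigma\big].
\]
We have $\re p_i^\sigma=x_i^\sigma(N^\sigma x^\sigma)_i=0$. By the symmetry of $y^\sigma$, we also have $\partial F/\partial\theta_i^\sigma=-\im p_i^\sigma$. Stationarity on $\mathcal{V}$ therefore gives
\[
p_i^+=p_i^-=0\quad(i\in\Ig),\qquad p_i^++p_i^-=0\quad(i\in\Ip).
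\]
Put $v^\sigma=w^\sigma$ and $u^\sigma=y^\sigma w^\sigma$. Each $w^\sigma$ either vanishes identically or has no zero entry, and at least one is nonzero. Thus $v_i\ne0$ for every $i$.

For $i\in\Ig$ we obtain $u_i^\sigma=-c_i^\sigma v_i^\sigma$ in both sequences, so $\|u_i\|<\gamma_i\|v_i\|$. For $i\in\Ip$, write $\theta_i$ for the common angle. Multiply $p_i^++p_i^-=0$ by $e^{-j\theta_i}$ and use $e^{-j\theta_i}w_i^\sigma=\overline{w_i^\sigma}$. This gives
\[
-v_i^*u_i=c_i^+|v_i^+|^2+c_i^-|v_i^-|^2\in D_i ,
\]
because $D_i$ is a convex cone. Hence \eqref{eq:mode} holds at every bus, and the specification is unsafe. \qed

\subsection{Proof of Proposition \ref{prop:recip}}
\label{app:recip}

The forms $q_i$ and the sets $\mathcal{S}_i$ are invariant under the change of basis $U_i$. We may therefore assume $\bH=\bH^T$. Introduce wave variables $a_i=u_i/\sqrt{\gamma_i}$ and $b_i=\sqrt{\gamma_i}\,v_i$ for $i\in\Ig$. For $i\in\Ip$, put $\zeta_i=e^{j\theta_i/2}$ and
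\[
a_i=\frac{\overline{\zeta_i}v_i+\zeta_iu_i}{\sqrt2},\qquad b_i=\frac{\overline{\zeta_i}v_i-\zeta_iu_i}{\sqrt2}.
\]
In both cases the change of variables is invertible and $q_i=\|a_i\|^2-\|b_i\|^2$. For two pairs with $v=\bH u$ and $v'=\bH u'$, direct expansion gives
\begin{equation}\label{eq:sympl}
a^Tb'-b^Ta'=u^Tv'-v^Tu'=0 .
\end{equation}

Suppose that \eqref{eq:QC} fails with all $\kappa_i=1$. We find a nonzero pair with $v=\bH u$, and a number $\tau\in[0,1)$, such that $\|a_i\|=\tau\|b_i\|$ for all $i$. If some nonzero pair has $a=0$, take $\tau=0$. Otherwise $u\mapsto a$ is a bijection and $b=Sa$ for a matrix $S$. This matrix is symmetric by \eqref{eq:sympl}, and $\overline{\sigma}(S)>1$ because \eqref{eq:QC} fails. Takagi's factorization \cite{horn} gives $S=V\Sigma V^T$, with $V$ unitary and $\Sigma$ the diagonal matrix of singular values. Hence some $a\ne0$ satisfies $Sa=\overline{\sigma}(S)\,\overline{a}$. Take this $a$ and $\tau=1/\overline{\sigma}(S)$.

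At each bus, either $v_i=u_i=0$ or $q_i<0$. For gain bounds and for sectors of width $\pi$, the inequality $q_i<0$ is exactly \eqref{eq:mode}. So the specification is unsafe. \qed

\subsection{Proof of Proposition \ref{prop:interp}}
\label{app:interp}

We use an average of peak functions, a device from the theory of uniform algebras \cite{gamelin}. Put $G_0=J-J_i^0(j\omega_*)$. For $\epsilon>0$, an integer $m\ge1$ and $\epsilon_r=2^{-r}\epsilon$, define
\begin{align*}
G(s)&=\re G_0+\frac{s-\omega_*}{s+\omega_*}\im G_0,\\
p(s)&=\frac1m\sum_{r=1}^m\frac{\epsilon_rs}{s^2+\epsilon_rs+\omega_*^2}.
\end{align*}
Then $J_{C_i}=J_i^0+pG$ is stable and $J_{C_i}(j\omega_*)=J$.

With $\nu=\omega-\omega_*^2/\omega$, the $r$th summand of $p(j\omega)$ is $\epsilon_r/(\epsilon_r+j\nu)$. Its imaginary part has modulus at most $\min(\epsilon_r/|\nu|,|\nu|/\epsilon_r)$. Summing two geometric series, we get $|\im p|\le4/m$ on the imaginary axis. There we also have $0\le\re p\le1$ and $|p|\le\min(1,\epsilon/|\nu|)$.

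The segment $J_i^0(j\omega_*)+[0,1]G_0$ is a compact subset of the open convex set $\mathcal{S}_i(\omega_*)$, and the bounds are continuous near $\omega_*$. So there are $\eta>0$ and a neighborhood $\Omega$ of $\omega_*$ such that every matrix within $\eta$ of the segment lies in $\mathcal{S}_i(\omega)$ for all $\omega\in\Omega$. Shrink $\Omega$ so that $J_i^0(j\omega)$ and $G(j\omega)$ stay within $\eta/3$ of their values at $\omega_*$. Choose $m$ with $4\overline{\sigma}(G_0)/m<\eta/3$. On $\Omega$, the matrix $J_{C_i}(j\omega)$ is then within $\eta$ of $J_i^0(j\omega_*)+(\re p)G_0$, for every $\epsilon$.

Outside $\Omega$, $|\nu|$ is bounded away from zero and $G$ is bounded. For small $\epsilon$ we thus have $\overline{\sigma}(pG)\le\delta$ there. Hence $J_{C_i}$ is compliant. \qed

\subsection{Proof of Proposition \ref{prop:hard}}
\label{app:hard}

Given positive integers $a_1,\dots,a_m$, it is NP-complete to decide whether $\sum\pm a_i=0$ for some choice of signs \cite{garey}. Put $A=\sum a_i$ and $R=3A$. Bus $0$ has the gain bound $\gamma_0=R+1/(3R)$. Buses $1,\dots,m$ have the sector $D$ with angles $(\pi/4,\pi/2)$. The nonzero entries of $y^+$ are
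\[
y^+_{00}=R-jA,\quad y^+_{ii}=a_i,\quad y^+_{0i}=y^+_{i0}=-(1-j)a_i ,
\]
and $y^-=\diag(2R,1+2j,\dots,1+2j)$. Both real parts are positive definite, since $R>A$.

We first reduce to scalars. Suppose that \eqref{eq:mode} holds at a bus. At bus $0$ it gives $|u_0^+|<\gamma_0|v_0^+|$, because $2R\ge\gamma_0$. At bus $i\ge1$ it gives
\[
-\overline{v_i^+}u_i^+=-v_i^*u_i+(1+2j)|v_i^-|^2\in D .
\]
In both cases $v_i^+\neq0$ and $-u_i^+/v_i^+\in D_i$. So if the specification is unsafe, then $y^++\diag(c_i)$ is singular for some $c_i\in D_i$. The converse follows by taking $J_i=c_iI$.

For $i\ge1$, write $c_i=a_it_i$ with $t_i\in D$, and put $\zeta_i=(1-t_i)/(1+t_i)$. The Schur complement at bus $0$ is $c_0+R+j\sum a_i\zeta_i$. Thus the specification is unsafe if and only if
\begin{equation}\label{eq:part}
\Big|R+j\sum_ia_i\zeta_i\Big|<\gamma_0\quad\text{for some } t_i\in D .
\end{equation}
If a signed sum vanishes, let each $t_i$ tend to $0$ or $\infty$, so that $\zeta_i$ tends to the corresponding sign. The left side tends to $R$, and \eqref{eq:part} holds.

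Suppose that no signed sum vanishes. We have $\im\zeta_i=-2\im t_i/|1+t_i|^2<0$. Since $0<\re t_i<\im t_i$,
\[
0\le1-|\re\zeta_i|=\frac{2\re t_i+2\min(1,|t_i|^2)}{|1+t_i|^2}\le3|\im\zeta_i| .
\]
Put $p=\sum a_i|\im\zeta_i|$. Every signed sum has modulus at least $1$, so $|\sum a_i\re\zeta_i|\ge1-3p$. The square of the left side of \eqref{eq:part} is therefore at least
\[
(R+p)^2+1-6p\ge R^2+1>\gamma_0^2 ,
\]
where we used $R\ge3$. Hence the specification is safe exactly when no signed sum vanishes. \qed

\end{document}
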